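# A sharp step-length threshold for the long-step path-following algorithm for weighted determinant maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted determinant maximization adds weighted logarithmic determinant (logdet) terms to the objective of a semidefinite program. Tsuchiya and Xia showed that their long-step primal-dual algorithm with the Nesterov–Todd direction reduces the extended duality gap by a factor of $\varepsilon$ in $\mathcal O(N\log(1/\varepsilon)+N)$ iterations, where $N$ is the total order of the blocks. We ask whether $N$ can be replaced by the total order $N_0$ of the blocks without a logdet term, when the algorithm starts on the last piece of the extended central trajectory.

Let $\sigma$ be the centering parameter, and let the steps be capped at $\bar\alpha\le1$. The answer is yes exactly when $\bar\alpha\le4\sigma$. If $\bar\alpha>4\sigma$, we construct problems that require $\Omega(N\min\{N_0,\log(1/\varepsilon)\})$ iterations, for $N_0$ between a constant and $N/2$ and for $\varepsilon$ below a fixed negative power of $N$. Further examples, valid for every $\sigma$, show that removing the cap or passing one kink of the trajectory can cost $\Omega(N)$ iterations with $N_0=2$, and that a natural widening of the neighborhood destroys polynomiality.

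## 1 Introduction

In this paper, we study how far the iteration bound of Tsuchiya and Xia [12] for the weighted determinant maximization problem can be improved. The problem extends both semidefinite programming (SDP) and the determinant maximization problem of Vandenberghe, Boyd and Wu [13]. The long-step algorithm of [12] extends those of [7, 9]. With the Nesterov–Todd direction [10], it needs $\mathcal O(N\log(1/\varepsilon)+N)$ iterations.

The number $N$ counts blocks of two kinds. In a block without a logdet term, the product $X_iZ_i$ must be driven to zero. In a block of weight $\hat c_i>0$, it must only reach $\hat c_iI$, after which its target stays fixed. Blocks of the second kind often dominate. In density estimation [4], for example, each observation or histogram bin contributes a logarithm, while the other blocks depend only on the degree of the model. It is therefore natural to hope that, once all weighted blocks are fixed, the speed of the algorithm is governed by the total order $N_0$ of the remaining blocks.

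We show that this depends on the step length in a sharp way. Suppose that the algorithm uses the Nesterov–Todd direction, starts on the extended central trajectory with all weighted blocks fixed, and takes the longest admissible step not exceeding $\bar\alpha\le1$.

- If $\bar\alpha\le4\sigma$, then $\mathcal O(N_0\log(1/\varepsilon))$ iterations suffice, whatever the number and the sizes of the weighted blocks.
- If $\bar\alpha>4\sigma$, then for large $N$ and for $\varepsilon$ below a fixed negative power of $N$, the bound of [12] is attained whenever $\log(1/\varepsilon)\le N_0\le N/2$.

For the usual cap $\bar\alpha=1$, the threshold is $\sigma=1/4$. With $N_0$ and $\log(1/\varepsilon)$ equal to suitable multiples of $\log N$, the worst case is $\mathcal O(\log^2N)$ for $\sigma\ge1/4$ and $\Theta(N\log N)$ for $\sigma<1/4$.

The threshold comes from the extended normalized duality gap $\mu$ introduced in [12]. A step of length $\alpha$ multiplies $\mu$ by $1-\alpha+\alpha\sigma$. It multiplies the product of a degenerate scalar pair $x=z\gg\sqrt\mu$ by about $(1-\alpha/2)^2$, which is the larger factor exactly when $\alpha>4\sigma$. In the definition of $\mu$, the excess of this product is cancelled by small deficits of the fixed blocks. Long steps can thus raise $xz/\mu$ to order $N$. In our example the algorithm does so repeatedly, and each time it then needs $\Omega(N)$ iterations to move a single variable across an interval.

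Earlier lower bounds include the $\Omega(N^{1/3})$ bound of Todd and Ye [11] for long-step algorithms, and bounds derived from the shape of the central path [1, 2, 6]. They concern linear programs without weights, where $N_0=N$, and so do not address our question. We borrow the device of repeating a constraint from [2]. The slow convergence of Newton's method on a degenerate pair is well known; see Monteiro and Wright [8]. Our step-length estimate follows the standard argument of [9, 12].

The paper is arranged as follows. In §2 we recall the framework, state three theorems and collect the tools. The theorems are proved in §3, except for one lemma whose proof occupies the appendix.

## 2 The weighted determinant maximization problem and the main results

### 2.1 The problem

Let $X=\mathrm{Diag}(X_i)$, where $X_i$ is symmetric of order $N_i$. We consider

$$\min\ \sum_iC_i\bullet X_i-\sum_{i:\,\hat c_i>0}\hat c_i\log\det X_i\quad\text{s.t.}\quad\mathcal AX=\mathbf b,\quad X\succeq0,\tag{1}$$

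with weights $\hat c_i\ge0$. A block is *weighted* if $\hat c_i>0$, and $\hat c_{\min}$ denotes the smallest positive weight. Put

$$N=\sum_iN_i,\qquad N_0=\sum_{i:\,\hat c_i=0}N_i.$$

The primal-dual feasible region is

$$\mathcal F=\{(X,\mathbf y,Z):\ \mathcal AX=\mathbf b,\ \mathcal A^*\mathbf y+Z=C,\ X\succeq0,\ Z\succeq0\}.$$

We assume that $N_0\ge1$, that $\mathcal A$ is surjective, and that $\mathcal F$ has an interior point, that is, one with $X,Z\succ0$.

### 2.2 The extended central trajectory and its neighborhood

The following definitions are equivalent to those of [12]. For $\nu>0$, the point of the *extended central trajectory* with parameter $\nu$ is the point of $\mathcal F$ with $X_iZ_i=\max\{\hat c_i,\nu\}I$ for all $i$. The trajectory may have a kink where $\nu$ equals a weight.

If $X\bullet Z>\sum_i\hat c_iN_i$, the *extended normalized duality gap* $\mu>0$ is defined by

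$$X\bullet Z=\sum_iN_iw_i,\qquad w_i=\max\{\hat c_i,\mu\}.$$

Block $i$ is *fixed* if $\hat c_i\ge\mu$. Writing $\lambda_{ij}$ for the eigenvalues of $X_iZ_i$, we have

$$\sum_{i,j}(\lambda_{ij}-w_i)=0.\tag{2}$$

For $\gamma\in(0,1)$, the neighborhood $\mathcal N(\gamma)$ consists of the interior points at which $\mu$ is defined and

$$\lambda_{ij}\ge w_i-\gamma\mu\quad\text{for all }i,j.\tag{3}$$

By (2) and (3), the eigenvalues of the unweighted blocks lie in $[(1-\gamma)\mu,N\mu]$.

For a block with $\hat c_i\gg\mu$, the tolerance in (3) is very small relative to $\hat c_i$. For $\kappa\in[0,1)$, let $\mathcal N_\kappa(\gamma)$ be the neighborhood obtained by replacing $\gamma\mu$ in (3) with $\gamma w_i^\kappa\mu^{1-\kappa}$. Thus $\mathcal N_0(\gamma)=\mathcal N(\gamma)$, while $\kappa=1/2$ corresponds to the scale used in target following [5]. We use $\mathcal N(\gamma)$ unless stated otherwise.

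### 2.3 The long-step algorithm

Fix $\gamma,\sigma\in(0,1)$, a cap $\bar\alpha\in(0,\infty]$ and an accuracy $\varepsilon\in(0,1/2]$. The algorithm starts at a point of the neighborhood with gap $\mu_0$, and repeats the following steps until $\mu\le\varepsilon\mu_0$.

1. Put $\tau_i=\hat c_i$ for the fixed blocks and $\tau_i=\sigma\mu$ for the others.
2. Choose nonsingular matrices $P_i$ and solve
$$\mathcal A\Delta X=0,\quad\mathcal A^*\Delta\mathbf y+\Delta Z=0,\quad\mathcal H_i(X_i\Delta Z_i+\Delta X_iZ_i)=\tau_iI-\mathcal H_i(X_iZ_i),\tag{4}$$
where $\mathcal H_i(M)$ is the symmetric part of $P_iMP_i^{-1}$.
3. Take the largest step $\alpha\le\bar\alpha$ for which the new point is in the neighborhood.

We require $P_iX_iP_i^T$ and $P_i^{-T}Z_iP_i^{-1}$ to commute. For this *commutative class*, (4) has a unique solution [9]. The Nesterov–Todd direction is the case where the two matrices are equal.

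The rule printed in [12] is $\bar\alpha=\infty$, and the textbook rule [14, Chapter 5] is $\bar\alpha=1$. The analysis of [12] uses only a lower bound on the step, so its iteration bound holds for every cap. Throughout, the constants in $\mathcal O$ and $\Omega$ depend only on $\gamma,\sigma,\bar\alpha$, and on $\kappa$ where it occurs.

**Theorem 1** *Let $\bar\alpha\le\min\{1,4\sigma\}$ and $\mu_0\le\hat c_{\min}$. With the Nesterov–Todd direction, the algorithm stops after $\mathcal O(N_0\log(1/\varepsilon))$ iterations if it starts on the extended central trajectory. It stops after $\mathcal O(N_0\log(1/\varepsilon)+N)$ iterations if it starts anywhere in $\mathcal N(\gamma)$.*

Our main result shows that both bounds fail as soon as the cap exceeds $4\sigma$.

**Theorem 2** *Let $4\sigma<\bar\alpha\le1$. There is a constant $\Gamma=\Gamma(\gamma,\sigma,\bar\alpha)$ with the following property. Whenever $\Gamma\le N_0\le N/2$ and $\varepsilon\le N^{-\Gamma}$, there is a problem (1) with these values of $N$ and $N_0$, and with all positive weights equal to 1, on which the algorithm needs*

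$$\Omega\big(N\min\{N_0,\log(1/\varepsilon)\}\big)$$

*iterations from the point of the trajectory with $\mu_0=1$. This holds for every direction in the commutative class.*

The last theorem concerns uncapped steps, kinks and wider neighborhoods.

**Theorem 3** *Let $\gamma,\sigma\in(0,1)$ be arbitrary. In each of the following statements, the problem has $N_0=2$, the algorithm starts on the trajectory with $\mu_0=1$, and any direction in the commutative class may be used.*

1. *Let $\bar\alpha=\infty$. For arbitrarily large $N$ and $\varepsilon=1/(64N)$, there is a problem with all positive weights equal to 1 that requires $\Omega(N)$ iterations.*
2. *For every cap, the same lower bound holds for a problem with two distinct positive weights, in which only $\mathcal O(1)$ blocks, all scalar, are not fixed at the start.*
3. *Let the algorithm use $\mathcal N_\kappa(\gamma)$ with $0<\kappa<1$, and any cap. For every sufficiently small $\varepsilon$, there is a problem with $N=\mathcal O(1)$ and weights at most $\varepsilon^{-1/\kappa}$ that requires $\Omega(\varepsilon^{\kappa-1})$ iterations.*

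### 2.4 Preliminary observations

An argument $\alpha$ denotes the value after a step of length $\alpha$, and a superscript $+$ denotes the value at the next iterate. The gap decreases in every step [12, Proposition 6]. If $\mu\le\hat c_{\min}$, then taking traces in (4) and using $\Delta X\bullet\Delta Z=0$ gives

$$\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu,\qquad w_i(\alpha)=(1-\alpha)w_i+\alpha\tau_i.\tag{5}$$

For the upper bound we use the two quantities

$$E=\sum_{i,j}(w_i-\lambda_{ij})_+=\sum_{i,j}(\lambda_{ij}-w_i)_+,\qquad r=\sum_{i,j}\frac{(\tau_i-\lambda_{ij})^2}{\lambda_{ij}}.$$

The two expressions for $E$ agree by (2). We have $E=0$ on the trajectory and $E\le\gamma N\mu$ in $\mathcal N(\gamma)$.

**Lemma 1** *Let $\bar\alpha\le1$ and $\mu\le\hat c_{\min}$. The step $\alpha$ taken along the Nesterov–Todd direction satisfies*

$$\alpha\ge\min\{\bar\alpha,\,4\sigma\gamma\mu/r\},\qquad E^+\le(1-\alpha)E+\alpha^2r/4.$$

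*Moreover, with $\beta=\mu/((1-\gamma)\hat c_{\min})$,*

$$r\le(1+\beta)E+\frac{2N_0\mu}{1-\gamma}.$$

**Proof:** Put $V_i=P_iX_iP_i^T=P_i^{-T}Z_iP_i^{-1}$, $D_i=P_i\Delta X_iP_i^T$ and $D_i'=P_i^{-T}\Delta Z_iP_i^{-1}$. The eigenvalues of $V_i^2$ are the $\lambda_{ij}$, and (4) gives $D_i+D_i'=\tau_iV_i^{-1}-V_i$.

Let $Q_i=(D_i-D_i')^2/4\succeq0$. Since $\sum_iD_i\bullet D_i'=0$, we have $\sum_i\mathrm{Tr}\,Q_i=r/4$. The symmetric part of $D_iD_i'$ is $(D_i+D_i')^2/4-Q_i$. Hence, by (4) and (5),

$$w_i(\alpha)I-\mathcal H_i(X_i(\alpha)Z_i(\alpha))\preceq(1-\alpha)(w_iI-V_i^2)+\alpha^2Q_i.\tag{6}$$

We use an observation of Fan [3]. If a real matrix has real eigenvalues, orthogonal triangularization shows that they are the diagonal entries of its symmetric part in some orthonormal basis. Thus neither the largest eigenvalue nor the sum of the positive eigenvalues exceeds the corresponding quantity for the symmetric part.

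For $0\le\alpha\le\min\{1,4\sigma\gamma\mu/r\}$, the right-hand side of (6) is at most $\gamma\mu(\alpha)I$. On this interval $\mathcal H_i(X_i(\alpha)Z_i(\alpha))$ is therefore positive definite. So $X(\alpha)$ and $Z(\alpha)$ are nonsingular, and by continuity positive definite. Condition (3) now follows from the observation, which proves the bound on the step.

The sum of the positive eigenvalues of a symmetric matrix $S$ is $\max\{S\bullet U:0\preceq U\preceq I\}$, a monotone and sublinear function of $S$. Applying it to (6) and summing over $i$ gives the bound on $E^+$.

Finally, consider the term of $r$ belonging to an eigenvalue $\lambda$. In an unweighted block it is at most $\lambda+\mu^2/\lambda\le(\lambda-\mu)_++2\mu/(1-\gamma)$. In a weighted block it is at most $\lambda-\hat c_i$ if $\lambda\ge\hat c_i$, and by (3) at most $\beta(\hat c_i-\lambda)$ otherwise. Adding these estimates proves the last claim. ■

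All our examples have the following form. Take scalar blocks $\mathbf x\ge0$, weighted or not, with constraints $A\mathbf x=\mathbf b$. Take also affine *forms* $u_i=\mathbf g_i^T\mathbf x+h_i$. For each form, introduce a block $X_i$ of order two with a weight $\hat c_i\ge1$, and impose

$$(X_i)_{11}=1,\qquad\sqrt2\,(X_i)_{12}=u_i.$$

The linear cost is $\sum_i(X_i)_{22}$. This is the usual Schur complement representation of $\frac12\sum_iu_i^2$.

Call an interior point *paired* if $Z_i=\mathrm{adj}\,X_i$ for each block of order two. At such a point, dual feasibility says that the slacks of the scalar blocks are

$$\mathbf z=\sum_iu_i\mathbf g_i-A^T\mathbf y.\tag{7}$$

Also $X_iZ_i=(\hat c_i-\delta_i)I$, where $\delta_i=\hat c_i-\det X_i$ is the *deficit* of the form. Every point of the trajectory is paired, because $Z_i$ is a multiple of $X_i^{-1}$ and $(Z_i)_{22}=1=(X_i)_{11}$.

**Proposition 1** *At a paired point with $\mu\le1$, all directions in the commutative class coincide. Their scalar part is determined by*

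$$A\Delta\mathbf x=0,\quad\Delta\mathbf z=\sum_i\Delta u_i\,\mathbf g_i-A^T\Delta\mathbf y,\quad z_l\Delta x_l+x_l\Delta z_l=\tau_l-x_lz_l,\tag{8}$$

*where $\Delta u_i=\mathbf g_i^T\Delta\mathbf x$. The next iterate is paired, and*

$$\delta_i(\alpha)=(1-\alpha)\delta_i+\tfrac12\alpha^2(\Delta u_i)^2.\tag{9}$$

**Proof:** System (8) is the Newton system of a convex quadratic program, so it has a unique solution. Extend this solution by

$$\Delta X_i=\begin{pmatrix}0&\Delta u_i/\sqrt2\\ \Delta u_i/\sqrt2&\delta_i+u_i\Delta u_i\end{pmatrix},\qquad\Delta Z_i=\mathrm{adj}\,\Delta X_i.$$

The primal and dual linear constraints are preserved. Since the adjugate is linear in order two,

$$X_i(\alpha)Z_i(\alpha)=\det X_i(\alpha)\,I=\big(\det X_i+\alpha\delta_i-\tfrac12\alpha^2(\Delta u_i)^2\big)I.$$

This is (9). The coefficient of $\alpha$ shows that (4) holds for every $P_i$, and uniqueness completes the proof. ■

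The next lemma says that a single form can move only slowly.

**Lemma 2** *Consider a run in $\mathcal N_\kappa(\gamma)$, $0\le\kappa<1$, with paired iterates and any cap. Let $u$ be a form of weight 1, and let $u^k$ be its value at iterate $k$. If $\mu_k\le\hat c_{\min}$ and the deficit of $u$ at iterate $k$ is nonnegative, then for $l>k$,*

$$l-k\ \ge\ \frac{(1-\sigma)(1-\kappa)}{2\gamma}\cdot\frac{(u^l-u^k)^2}{\mu_k^{1-\kappa}}.$$

**Proof:** Let $\delta^h\le\gamma\mu_h^{1-\kappa}$ be the deficit at iterate $h$. By (5) and concavity,

$$(1-\sigma)(1-\kappa)\,\alpha_h\mu_h^{1-\kappa}\le\mu_h^{1-\kappa}-\mu_{h+1}^{1-\kappa}.$$

Summing (9), we obtain

$$\frac12\sum_{h=k}^{l-1}(u^{h+1}-u^h)^2=\delta^l-\delta^k+\sum_{h=k}^{l-1}\alpha_h\delta^h\le\frac{\gamma\mu_k^{1-\kappa}}{(1-\sigma)(1-\kappa)}.$$

The claim follows from the Cauchy–Schwarz inequality. ■

## 3 Proofs of the main theorems

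### 3.1 Proof of Theorem 1

Suppose that $T$ iterations are performed. By (5),

$$S=\sum_{k<T}\alpha_k\le1+\frac{\log(1/\varepsilon)}{1-\sigma},\qquad\sum_{k<T}\alpha_k\beta_k\le\frac1{(1-\gamma)(1-\sigma)}.$$

Put $\Phi=E/\mu$. We have

$$1-\alpha+\frac{\alpha^2}4=(1-\alpha+\alpha\sigma)-\frac{\alpha(4\sigma-\alpha)}4,\qquad\frac\alpha4\le\sigma\le1-\alpha+\alpha\sigma\le1.$$

Therefore Lemma 1 and (5) give

$$\Phi_{k+1}+\frac{\alpha_k(4\sigma-\alpha_k)}4\Phi_k\le(1+\alpha_k\beta_k)\Phi_k+\frac{2N_0\alpha_k}{1-\gamma}.$$

Divide by $\prod_{h\le k}(1+\alpha_h\beta_h)$, which lies between 1 and a constant, and sum over $k$. Since $\alpha_k\le4\sigma$, we get

$$\sum_{k<T}\alpha_k(4\sigma-\alpha_k)\Phi_k=\mathcal O(\Phi_0+N_0S).\tag{10}$$

At most $2S/\bar\alpha$ steps are longer than $\bar\alpha/2$. Every other step has $4\sigma-\alpha_k\ge2\sigma$ and, by Lemma 1,

$$4\sigma\gamma\le\frac{\alpha_kr_k}{\mu_k}\le\frac2{1-\gamma}\,\alpha_k(\Phi_k+N_0).$$

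Summing over these steps and using (10), we conclude that $T=\mathcal O(\Phi_0+N_0\log(1/\varepsilon))$. Here $\Phi_0=0$ on the trajectory, and $\Phi_0\le\gamma N$ in general. ■

### 3.2 Proof of Theorem 2

Let $\eta>0$ be a small constant with $1/\eta$ an integer. Put

$$\alpha_*=\frac{4\sigma+\bar\alpha}2,\quad\rho=\frac{\alpha_*(\alpha_*-4\sigma)}{12},\quad m=\eta^{-3},\quad B=1+2\log\frac1\eta,\quad R=e^{6B/\rho}.$$

Note that $4\sigma<\alpha_*<\bar\alpha\le1$ and $R\ge3\eta^{-2}$. For an integer $J$ with $1\le J\le(N_0-1)/(m+1)$, define

$$a_j=N^{-1-2/\rho}R^{-j}\quad(1\le j\le J),\qquad n=\lfloor(N-N_0)/2\rfloor-J.$$

For small $\eta$ and large $N$ we have $n\ge N/8$.

The unweighted scalar variables are $x$ and, for each $j$, the variables $t_j,s_{j1},\dots,s_{jm}$, which we call *switch* $j$. They satisfy $s_{jl}+t_j=a_j$. Write

$$s_j=a_j-t_j,\qquad z=x-\eta\sum_js_j.$$

The forms, all of weight 1, are

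$$z/\sqrt n\quad(n\text{ copies}),\qquad s_j+a_j\quad(j=1,\dots,J).$$

To obtain exactly the prescribed $N_0$ and $N$, we add scalar blocks constrained to equal 1, of which at most one is weighted, with weight 1. By (5) and (8), their products always equal $w_i$, so they play no further role.

By (7), the dual slack of $x$ is $z$. Let $q_j$ be the slack of $t_j$, and let $p_j$ be the sum of the slacks of $s_{j1},\dots,s_{jm}$. The rest of (7) amounts to

$$q_j-p_j=\eta z-s_j-a_j.\tag{11}$$

Taking $x$, $p_j$ and the entries $(X_i)_{22}$ large shows that interior points exist.

We start at the point of the trajectory with $\mu_0=1$. The $m$ slacks that make up $p_j$ are equal there, and they remain equal by (8). All iterates are paired, and all deficits are nonnegative by (9). Put

$$K=z^2/\mu.$$

Since $z\le x$ and $xz\le N\mu$, we always have $K\le N$.

Switch $j$ is *waiting* if $z\ge\eta^{-2}a_j$, *spent* if $z\le a_j$, and *moving* otherwise. At most one switch is moving at any iterate.

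**Lemma 3** *For sufficiently small $\eta$ there is $c_0>0$ such that, for all sufficiently large $N$ and all admissible $J$, every iterate has the following properties.*

1. *$z/3\le z^+<z$.*
2. *If $z\le Na_1$, then $K\ge c_0N$.*
3. *Every waiting switch has $s_j\ge3a_j/4$, and every spent switch has $s_j\le a_j/4$.*

The lemma is proved in the appendix. Fix such an $\eta$, and take

$$J=\left\lfloor\min\left\{\frac{N_0-1}{m+1},\ \frac{\log(1/\varepsilon)}{4\log R}\right\}\right\rfloor.$$

If $\Gamma$ is large enough, then $N\ge2\Gamma$ is large enough for Lemma 3, $J\ge1$, and

$$a_J^2\ge N^{-2-4/\rho}\varepsilon^{1/2}\ge N\varepsilon.$$

When the algorithm stops we have $z^2\le N\mu\le N\varepsilon$, so all switches are spent. All of them are waiting at the start, since $xz=1$ and $x-z\le2\eta a_1$ give $z^2\ge1/2$.

Let $k_j$ be the last iterate at which switch $j$ is waiting, and let $l_j$ be the first at which it is spent. At iterate $k_j$ we have $z\le3\eta^{-2}a_j\le Na_1$. Hence

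$$\mu_{k_j}\le\frac{9a_j^2}{\eta^4c_0N}.$$

Between $k_j$ and $l_j$, the form $s_j+a_j$ changes by at least $a_j/2$. Lemma 2 with $\kappa=0$ yields

$$l_j-k_j\ge\frac{(1-\sigma)\eta^4c_0}{72\gamma}\,N.$$

At iterate $l_j$ we have $z>a_j/3\ge\eta^{-2}a_{j+1}$ for $j<J$, so $k_{j+1}\ge l_j$. Thus the $J$ intervals have no step in common, and the run takes $\Omega(JN)$ iterations. ■

### 3.3 Proof of Theorem 3

One construction serves for all three statements. For the first, put $\bar\theta=1$ and $m=0$. For the other two, put

$$\bar\theta=(1-\sigma)\min\{\bar\alpha,1\},\qquad m=\lceil8/\bar\theta^2\rceil,\qquad c=(1+2/m)(1-\bar\theta),$$

so that $0<c\le(1-\bar\theta/2)^2<1$.

Take two unweighted scalars $x,s$ and $m$ scalars $v_1,\dots,v_m$ of weight $c$, with no constraints $A\mathbf x=\mathbf b$. Take $n$ copies of each of the forms

$$(x+s-2)/\sqrt n,\quad v_1/\sqrt n,\quad\dots,\quad v_m/\sqrt n,$$

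all of weight $W\ge1$. Add one form $u=s-5/2$ of weight 1. Then $N=m+4+2(m+1)n$. By (7), the slacks of $x$, $s$ and $v_l$ are

$$z=x+s-2,\qquad p=z+s-5/2,\qquad v_l.$$

The point of the trajectory with $\mu_0=1$ has $x=v_l=1$ and $s=2$. The solution of (8) there is $\Delta x=\Delta v_l=-(1-\sigma)/2$ and $\Delta s=0$. With $\theta=(1-\sigma)\alpha$, the first step gives

$$xz=v_l^2=(1-\theta/2)^2,\qquad sp=1-\theta.$$

The deficit of $u$ remains zero, and every other form has deficit $\theta^2/(8n)$. The gap solves

$$2\mu+m\max\{c,\mu\}=(m+2)(1-\theta),$$

where the second term is absent if $m=0$. Hence $\mu\le1-\theta$, and $\mu$ decreases to zero as $\theta$ increases to $\bar\theta$. No step with $\theta\ge\bar\theta$ is admissible.

For $\theta<\bar\theta$, the cap is not reached and every scalar product is at least its $w_i$. The first step therefore ends where $\theta^2/(8n)=\gamma W^\kappa\mu^{1-\kappa}$. With $M=nW^\kappa$, we obtain

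$$\mu_1^{1-\kappa}\le\frac1{8\gamma M}.$$

In particular, $\mu_1\le\hat c_{\min}$ when $M$ is large.

Suppose now that $\varepsilon^{1-\kappa}=1/(64NW^\kappa)$. At the last iterate, (2) and the neighborhood condition give

$$xz+sp\le NW^\kappa\mu^{1-\kappa}\le1/64.$$

On the other hand, with $d=s-9/4$,

$$xz+sp=(x+d)^2+d^2+\frac x4+\frac{9p}4\ge d^2.$$

Thus $s\ge2+1/8$ at the end, whereas $s=2$ at iterate 1. By Lemma 2 applied to $u$, the run takes at least

$$(1-\sigma)(1-\kappa)M/16$$

further iterations.

For the first two statements, take $\kappa=0$, $W=1$ and $n$ large. For the third, take $n=1$ and $W^\kappa=\varepsilon^{\kappa-1}/(64N)$. ■

In the second example, all weighted blocks are fixed at iterate 1 and $\mu_1=\mathcal O(\varepsilon)$. Starting from that iterate shows that the additive term $N$ in Theorem 1 is necessary.

## 4 Concluding remarks

Consider the Nesterov–Todd direction, a cap $\bar\alpha\le1$ and a start on the last piece of the trajectory. Theorems 1 and 2 show that the number of iterations is bounded by a polynomial in $N_0$ and $\log(1/\varepsilon)$ if and only if $\bar\alpha\le4\sigma$. For $\sigma<1/4$, shortening the steps to $4\sigma$ therefore removes the dependence on the fixed blocks.

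Three questions remain open.

- Theorem 1 is proved only for the Nesterov–Todd direction. We do not know whether the other directions have the same threshold.
- Theorem 2 uses a new switch for each slow phase. We do not know whether $\Omega(N\log(1/\varepsilon))$ iterations can be forced with bounded $N_0$.
- For uncapped steps we have proved $\Omega(N)$ with $N_0=2$, but not the bound of Theorem 2.

## 5 Appendix

We use the notation of §3.2. Here the constants in $\mathcal O(\cdot)$ are independent of $\eta$. We first take $\eta$ small and then $N$ large. The symbol $o(\cdot)$ refers to $N\to\infty$, uniformly in $J$ and in the iterate.

When discussing one switch we drop its index, and write $\lambda_s=sp/m$ and $\lambda_t=tq$ for its products. Put $c_1=\sigma\gamma/2$ and $c_0=c_1e^{-9B}$. We shall prove that every iterate satisfies the following conditions.

- **(H1)** $K\ge1/2$. Moreover, $K\ge c_0N$ if $z\le N^{-2/\rho}$, and in particular if $z\le Na_j$ for some $j$.
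- **(H2)** Every waiting switch has $t\le\eta^2a$ and $|\lambda_s-\mu|\le\eta\mu$.
- **(H3)** Every switch with $z\le N^{3/4}a$ has $\lambda_s,\lambda_t\le N^{1/3}\mu$.

For an unweighted scalar $\xi$ with slack $\pi$ and product $\lambda=\xi\pi$, equations (8) and (3) give

$$\frac{\Delta\xi}\xi+\frac{\Delta\pi}\pi=\frac{\sigma\mu}\lambda-1=\mathcal O(1),\qquad\lambda(\alpha)=(1-\alpha)\lambda+\alpha\sigma\mu+\alpha^2\Delta\xi\Delta\pi.\tag{12}$$

In particular, if one of the two relative changes is $\mathcal O(\eta)$, then $\Delta\xi\Delta\pi=\mathcal O(\eta)\lambda$. The same holds with $\eta^2$ in place of $\eta$.

### 5.1 Estimates for one iteration

**Lemma 4** *At an iterate satisfying (H1)–(H3), the following hold.*

(a) *Both $\Delta x/x$ and $\Delta z/z$ equal $-\frac12+\frac\sigma{2K}+\mathcal O(\eta)$. In particular, they lie in $[-0.6,-0.2]$.*

(b) *A waiting switch has $\Delta s=o(\sqrt\mu)$ and $\Delta s/s=\mathcal O(\eta^2)$. The number $\omega=1+\Delta q/q$ satisfies $\sigma-\mathcal O(\eta)\le\omega\le1$.*

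(c) *A spent switch has $\Delta s=o(\sqrt\mu)$ and $s=o(a)$. Both $\Delta t/t$ and $\Delta p/p$ are $\mathcal O(\eta)$.*

(d) *If no switch is moving and $K\le c_1N$, then the step taken is at least $\alpha_*$.*

**Proof:** (a) Eliminating $\Delta p$ and $\Delta q$ from (11) and (12), and using $\Delta t=-\Delta s$, we find

$$(1+p/s+q/t)\,\Delta s=\eta\Delta z+\mathcal O(p+q).$$

By (11), a waiting switch has $q-p=(1+\mathcal O(\eta))\eta z$, and a spent switch has $p-q\ge a/2\ge z/2$. With $\chi=1+|\Delta z|/z$, it follows that

$$\Delta s=\mathcal O(\chi t)\ \text{ if waiting},\qquad\Delta s=\mathcal O(\chi s)\ \text{ if spent}.\tag{13}$$

A moving switch has $|\Delta s|\le\eta|\Delta z|+\mathcal O(a)=\mathcal O(\chi z)$.

The $a_j$ of the switches that are not spent sum to at most $2z$. For a spent switch, (H3) gives $s=m\lambda_s/p\le2mN^{1/3}\mu/a$. If a spent switch exists, then $K\ge c_0N$ by (H1), and

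$$\sum_{j\text{ spent}}s_j\le\frac{4mN^{1/3}\mu}z=\frac{4mN^{1/3}}{\sqrt K}\sqrt\mu=o(\sqrt\mu).\tag{14}$$

Since $\mu\le2z^2$, we conclude that $\sum_js_j=\mathcal O(z)$ and $\sum_j|\Delta s_j|=\mathcal O(\chi z)$. Therefore

$$x=(1+\mathcal O(\eta))z,\qquad\Delta x/x=\Delta z/z+\mathcal O(\eta\chi).$$

Substitution in (12) gives first $\chi=\mathcal O(1)$ and then the asserted formula. The stated interval follows from $\sigma/(2K)\le\sigma<1/4$.

(b) If $z>N^{3/4}a$, then $t\le a\le N^{-1/4}\sqrt\mu$, because $K\le N$. Otherwise, (H1) and (H3) give

$$t=\lambda_t/q\le2N^{1/3}\mu/(\eta z)=o(\sqrt\mu).$$

In both cases $\Delta s=o(\sqrt\mu)$ by (13). Next, (13) and (H2) give $\Delta s/s=\mathcal O(\eta^2)$. Then (12) and (H2) give $1+\Delta p/p=\sigma+\mathcal O(\eta)$.

Since $\Delta q=\Delta p+\eta\Delta z-\Delta s$ and $\Delta s=\mathcal O(\eta^2z)$, we obtain

$$\omega q=(\sigma+\mathcal O(\eta))\,p+(1+\Delta z/z+\mathcal O(\eta))\,(q-p).$$

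Both $p$ and $q-p$ are positive, so the bounds on $\omega$ follow from (a).

(c) By (13) and (14), $s$ and $\Delta s$ are $o(\sqrt\mu)$. Since $\mu\le a^2/(c_0N)$, both are $o(a)$. Hence $t\ge a/2$ and $\Delta t/t=o(1)$. By (H3), $q\le2N^{1/3}\mu/a=o(a)$, and (12) gives $\Delta q=\mathcal O(q)$. Thus

$$\Delta p=\Delta q+\Delta s-\eta\Delta z=\mathcal O(\eta a),$$

while $p\ge a/2$.

(d) We claim that the pair $(x,z)$ and all the scalar pairs of the switches satisfy

$$\Delta\xi\Delta\pi\ge-\sigma\gamma\mu-\mathcal O(\eta)\lambda.\tag{15}$$

For $(x,z)$, the left-hand side is positive by (a). For the pair $(t,q)$ of a waiting switch, (12) gives

$$\Delta t\,\Delta q=(1-\omega)(\omega\lambda_t-\sigma\mu),$$

and (15) follows from (b) and $\lambda_t\ge(1-\gamma)\mu$. Each remaining pair has a member whose relative change is $\mathcal O(\eta)$, by (b) or (c). This proves the claim.

For $0\le\alpha\le\alpha_*$, it follows from (5), (12) and (15) that

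$$\begin{aligned}\lambda(\alpha)-(1-\gamma)\mu(\alpha)&\ge(1-\alpha)\big[\lambda-(1-\gamma)\mu+\alpha\sigma\gamma\mu\big]-\mathcal O(\eta)\alpha\lambda\\&\ge\alpha\lambda\big[(1-\alpha_*)\sigma\gamma-\mathcal O(\eta)\big]\ge0.\end{aligned}$$

Every form satisfies $(\Delta u)^2\le2\sigma\gamma\mu$. For the forms $s_j+a_j$ this follows from (b) and (c). For the others, $(\Delta z)^2/n\le3K\mu/N\le3c_1\mu$. By (9), every deficit satisfies

$$\delta(\alpha)\le(1-\alpha)\gamma\mu+\alpha\sigma\gamma\mu=\gamma\mu(\alpha).$$

All products and determinants thus stay positive on $[0,\alpha_*]$. By continuity the segment consists of interior points, and it lies in $\mathcal N(\gamma)$. ■

### 5.2 Proof of Lemma 3

It suffices to establish (H1)–(H3) at every iterate. Indeed, the three statements of Lemma 3 then follow from Lemma 4(a), from (H1), and from (H2) with Lemma 4(c), respectively.

At the initial point all scalar products equal 1, and $K_0=z_0^2\ge1/2$. All switches are waiting, and $t=1/q\le1/p=s/m\le\eta^3a$. The second part of (H1) and condition (H3) are vacuous there.

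Suppose that the conditions hold at iterates $0,\dots,k$. For each step from one of these iterates, put $\ell=\log(z/z^+)$. Lemma 4(a) gives

$$\alpha/5\le\ell\le\alpha\le1,\qquad z^+\ge\big(1-\alpha/2-\mathcal O(\eta)\alpha\big)z.\tag{16}$$

We now verify the three conditions at iterate $k+1$.

**Condition (H1).** Every step satisfies $K^+\ge e^{-2\ell}K$, because $\mu$ decreases. Call a step *good* if the hypotheses of Lemma 4(d) hold at its start. A good step has $\alpha\ge\alpha_*$, so

$$(1-\alpha/2)^2-(1-\alpha+\alpha\sigma)=\alpha(\alpha-4\sigma)/4\ge3\rho.$$

By (5) and (16), a good step therefore satisfies

$$K^+/K\ge1+3\rho-\mathcal O(\eta)\ge e^\rho\ge e^{\rho\ell}.$$

Let $h\le k+1$ be the last index with $K_h>c_1N$, and put $h=0$ if there is none. Let $Y=\log(z_h/z_{k+1})$. Between iterates $h$ and $k+1$, every step after the first is good unless a switch is moving at its start.

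The steps that start while a given switch is moving contribute at most $B$ to $Y$. At most $2+Y/\log R$ switches are moving at some time in this period. So the steps that are not good contribute at most

$$Y'=1+B\,(2+Y/\log R)\le3B+\rho Y/6.$$

Since $2+\rho\le3$, we obtain

$$\log(K_{k+1}/K_h)\ge\rho Y-3Y'\ge\rho Y/2-9B.\tag{17}$$

There are three cases.

- If $K_h>c_1N$, then (17) gives $K_{k+1}\ge c_0N\ge1/2$.
- If no iterate has $K>c_1N$ and $z_{k+1}\le N^{-2/\rho}$, then (17) gives $K_{k+1}\ge K_0z_0^{\rho/2}e^{-9B}N\ge c_0N$, because $K_0z_0^{\rho/2}\ge1/4\ge c_1$.
- If no iterate has $K>c_1N$ and $z_{k+1}>N^{-2/\rho}$, then no switch has moved yet. All steps have been good, and $K_{k+1}\ge K_0\ge1/2$.

**Condition (H2).** A switch waiting at iterate $k+1$ was waiting at iterate $k$. There $q\ge p\ge m(1-\gamma)\mu/a$, so $\sigma\mu/q=\mathcal O(\eta^3a)$. Since $\sigma/2\le\omega\le1$, equation (12) gives

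$$t^+=(1-\alpha\omega)t+\alpha\sigma\mu/q\le\eta^2a.$$

Also, by (5), (12) and Lemma 4(b),

$$|\lambda_s^+-\mu^+|\le(1-\alpha)\eta\mu+\mathcal O(\eta^2)\alpha^2\mu\le\eta\mu^+.$$

**Condition (H3).** Consider a switch with $z_{k+1}\le N^{3/4}a$, and let $\lambda$ be either of its products. If the switch was spent at iterate $k$, then (12), (H3) and Lemma 4(c) give

$$\lambda^+\le(1-\alpha+\alpha\sigma/2)N^{1/3}\mu+\alpha\sigma\mu\le N^{1/3}\mu^+.$$

Otherwise, let $h\le k$ now denote the last index with $z_h>N^{3/4}a$. By (16), $z_h\le3N^{3/4}a$ and $z_{k+1}\ge a/3$. Hence $K\ge c_0N$ at iterates $h,\dots,k$, and

$$\sum_{i=h}^k\alpha_i\le5\log(z_h/z_{k+1})=\mathcal O(\log N).$$

At iterate $h$ the switch is waiting. By (H2) and (11),

$$\lambda_s\le2\mu,\qquad\lambda_t\le a(p+\eta z)\le4m\mu+az.$$

So the ratio $f=\sqrt\lambda/z$ satisfies $f_h\le2N^{-3/8}$.

Applying the arithmetic-geometric mean inequality to $\xi^+/\xi$ and $\pi^+/\pi$, and using (12), we get

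$$\sqrt{\lambda^+}\le\Big(1-\frac\alpha2\Big)\sqrt\lambda+\frac{\alpha\sigma\mu}{2\sqrt\lambda}=\Big(1-\frac\alpha2\Big)\sqrt\lambda+\mathcal O(\alpha\sqrt\mu).$$

Together with (16), this gives

$$f^+\le e^{\mathcal O(\eta)\alpha}\big(f+\mathcal O(\alpha)(c_0N)^{-1/2}\big).$$

Iterating from $h$ to $k$, we obtain

$$f_{k+1}\le N^{\mathcal O(\eta)}\Big(2N^{-3/8}+\mathcal O(\log N)(c_0N)^{-1/2}\Big)\le N^{-1/3}$$

for small $\eta$ and large $N$. Since $K\le N$, it follows that $\lambda\le N^{-2/3}z^2\le N^{1/3}\mu$ at iterate $k+1$. This completes the induction. ■
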